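\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ph}{\bs{\varphi}}
\newcommand{\bQ}{\bs{Q}}
\newcommand{\bh}{\bs{h}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\abs}[1]{\vert #1 \vert}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{Compressed Sensing Radar\\ via Gram--Schmidt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Herman and Strohmer showed that Basis Pursuit recovers on the order of
$N/\log N$ random targets on an $N\times N$ time-frequency grid from the
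echo of one Alltop pulse. A short, self-contained proof of their theorem is
presented. Earlier proofs bound the singular values of a random
subdictionary. We omit that step: the dual certificate is built by
Gram--Schmidt, one target at a time, and is controlled by Azuma's scalar
inequality. The argument gives explicit constants and does not require the
reflection coefficients to be random.
\end{abstract}

\begin{IEEEkeywords}
Compressed sensing, radar, Basis Pursuit, Alltop sequence, Gram--Schmidt
process, Azuma's inequality.
\end{IEEEkeywords}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\IEEEPARstart{A}{radar} echo is a superposition of delayed and
Doppler-shifted copies of a pulse, one for each target. In the model of
Herman and Strohmer~\cite{HS}, $K$ targets occupy a grid of $N^2$ cells and
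must be found from $N$ samples. A coherence argument recovers every scene
with up to about $\sqrt{N}/2$ targets. Their main theorem
\cite[Theorem~2]{HS} raises this to the order of $N/\log N$ for a
\emph{random} scene. Its proof rests on a theorem of
Tropp~\cite{TroppRandom} about the spectrum of random submatrices. We prove
it using only orthogonal projections and scalar probability.

The proof has three ingredients. (1)~The targets are revealed one by one, and
each is accommodated by a Gram--Schmidt step. (2)~As long as the unused atoms
stay incoherent after projection, each step is small. (3)~Since the
dictionary is a tight frame, the steps nearly cancel on average, so the
unused atoms do stay incoherent. A single estimate handles both the atoms and
the certificate of recovery.

We treat only the discrete recovery problem and refer to~\cite{HS} for its
physical interpretation. Section~\ref{sect:CS} reviews the known proofs.
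Section~\ref{sect:ID} states the theorems and explains the method, and
Section~\ref{sect:Discussion} discusses its scope. Complete proofs, including
those of the standard tools, are in the Appendix.

\subsection{Notation and Tools}
Throughout, $N\geq5$ is prime, $\omega=\e^{2\pi\I/N}$, and $\mu=1/\sqrt{N}$.
Logarithms are natural. Vectors and matrices are set in boldface,
$\ip{\bs{x}}{\bs{y}}=\bs{x}^*\bs{y}$, and $\delta_{ab}$ is the Kronecker
symbol. Two classical tools are used: the dual certificate for $\ell_1$
minimization \cite{Fuchs,TroppComplex} and the inequality of Azuma and
Hoeffding \cite{Azuma,Hoeffding}. They appear as
Propositions~\ref{prop:Cert} and~\ref{prop:Azuma}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Compressed Sensing with Random Supports} \label{sect:CS}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
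Given a dictionary $\bs{\Phi}$ and an observation $\bs{y}=\bs{\Phi s}$,
\emph{Basis Pursuit} (BP) is the program
\begin{equation} \label{eq:BP}
\min \norm{\bs{s}'}_1 \quad\text{subject to}\quad \bs{\Phi s}'=\bs{y}.
\end{equation}
We say that BP \emph{recovers} $\bs{s}$ if $\bs{s}$ is the only minimizer.

The established analysis for a random $\bs{s}$ has two stages. First, the
columns on a random support are shown to be well conditioned. Second, the
random phases of $\bs{s}$ are used to verify a dual certificate. The
difficulty lies in the first stage. Tropp~\cite{TroppRandom} carried it out
with decoupling and the noncommutative Khintchine inequality. His results
were applied to the Alltop pulse in~\cite{HS}, and also by Pfander, Rauhut
and Tanner~\cite{PRT}. The simplest version of this route that we know is due
to Chr\'etien and Darses~\cite{CD}. It passes to independent selectors,
decouples rows from columns, and then applies the matrix Chernoff inequality.
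See also \cite{RS} and \cite[Ch.~14]{FR}. Some steps shorten for the Alltop
pulse, but the norm of a random matrix must still be estimated.

Bajwa, Calderbank and Jafarpour~\cite{BCJ} dispense with random phases for
Alltop frames. They use thresholding in place of BP, and their guarantee
depends on the relative sizes of the coefficients. The recent results of Chen
\emph{et al.} \cite{ChenLinear,ChenProjection} reach linear sparsity on
random supports. They concern matrices of bounded aspect ratio, and so do not
cover an $N\times N^2$ dictionary.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Target Identification via Gram--Schmidt} \label{sect:ID}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Problem Formulation}
Let $\Lambda=\Z_N\times\Z_N$ be the time-frequency grid. The cell $a=(t,j)$
acts on $\C^N$ by $(\bs{H}_a\bs{f})(n)=\omega^{jn}f(n-t)$, and a scene
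$\bs{s}\in\C^\Lambda$ acts by $\bs{H}=\sum_a s_a\bs{H}_a$. The pulse is the
\emph{Alltop sequence} $f(n)=\mu\,\omega^{n^3}$ \cite{Alltop}. The echo is
then $\bs{y}=\bs{Hf}=\bs{\Phi s}$, where the columns, or \emph{atoms}, of
$\bs{\Phi}$ are
\begin{equation} \label{eq:Atoms}
\ph_{(t,j)}(n)\;=\;\mu\,\omega^{\,jn+(n-t)^3},\qquad n\in\Z_N.
\end{equation}

\subsection{The Alltop Dictionary}
We need the following facts, which are verified in the Appendix.
\begin{align*}
&\textbf{Property 1:} && \norm{\ph_a}_2=1,\quad\text{and}\quad
   \abs{\ip{\ph_a}{\ph_b}}\leq\mu\ \text{ for } a\neq b.\\
&\textbf{Property 2:} && \textstyle\sum_{a\in\Lambda}\ph_a\ph_a^*=N\bs{I}.\\
&\textbf{Property 3:} && \textstyle\norm{\sum_{a\in\Lambda}\ph_a}_2\leq3N.
\end{align*}
The first two are well known \cite{Alltop,HS}: $\bs{\Phi}$ is an
\emph{incoherent tight frame}. The third says that the atoms are nearly
centered. It is a variant of the small \emph{average coherence} exploited
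in~\cite{BCJ}, and it takes the place of random phases.

\subsection{Identifying Targets: Theory}
In the first theorem only the positions of the targets are random.

\begin{thm} \label{thm:Main}
Fix nonzero complex numbers $v_1,\dots,v_K$. Draw $p_1,\dots,p_K$ from
$\Lambda$ uniformly without replacement, put $s_{p_k}=v_k$, and let $\bs{s}$
vanish elsewhere. Then BP recovers $\bs{s}$ from $\bs{y}=\bs{Hf}$ except with
probability at most
$$4N^4\exp\Big(-\frac{N}{80K}\Big).$$
\end{thm}

In~\cite{HS} a \emph{random} $K$-sparse vector has a uniformly distributed
support, on which its entries are independent standard complex Gaussians.
Conditioning on these entries gives the theorem of Herman and Strohmer.

\begin{thm}[{\cite[Theorem~2]{HS}}] \label{thm:HS}
There is an absolute constant $c>0$ with the following property. Let
$0<\eps<1$ and $\vartheta\geq1$, and let $\bs{s}$ be a random $K$-sparse
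vector, where
$$K\leq\frac{N}{16\log(N/\eps)}\qquad\text{and}\qquad
\sqrt{\frac{\vartheta\log N}{\log(N/\eps)}}\leq c.$$
Then BP recovers $\bs{s}$ from $\bs{y}=\bs{Hf}$ with probability greater than
$1-2\eps^2-K^{-\vartheta}$.
\end{thm}

An admissible $\vartheta$ exists once $\eps$ is small enough. Our proof gives
$c=1/5$ and shows that the term $2\eps^2$ can be dropped.

For completeness we also record the two worst-case results of~\cite{HS}.
Their proof is the usual coherence argument
\cite{DonohoElad,DonohoEladNoise,TroppGreed}, for which we claim no novelty.
It is not used for Theorems~\ref{thm:Main} and~\ref{thm:HS}.

\begin{thm}[{\cite[Theorems~1 and~3]{HS}}] \label{thm:Worst}
Let $\bs{s}$ have at most $K$ nonzero entries.

(a) If $K<\frac12(\sqrt{N}+1)$, then both BP and orthogonal matching pursuit
(OMP) recover $\bs{s}$ from $\bs{\Phi s}$.

(b) Let $\norm{\bs{y}-\bs{\Phi s}}_\infty\leq\eta$, $T>0$, and
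$K<\frac12(\sqrt{N}+1)/(1+2\eta N/T)$. Then every minimizer $\bs{s}^\star$ of
$\norm{\bs{s}'}_1$ subject to $\norm{\bs{y}-\bs{\Phi s}'}_\infty\leq\eta$
satisfies $\norm{\bs{s}^\star-\bs{s}}_1\leq T$.
\end{thm}

\emph{\textbf{Remark}}. Nothing is lost in the unspecified constant $c$. With
Tropp's constants written out, the earlier failure bound exceeds
$(K/2)^{-\sigma}$, where $K\geq3$ and $\sigma\geq1$ obey
$N/K\geq944\,\sigma\log(K/2+1)$; see \cite[Theorem~2.5(a)]{PRT}. If
Theorem~\ref{thm:Worst}(a) does not apply, then $N<4K^2$, which forces
$K>200$. The bound of Theorem~\ref{thm:Main} is then at most
$2^{18}(K/2)^{8-11.8\sigma}<(K/2)^{-\sigma}$. So the explicit version follows
as well.

\subsection{Identifying Targets: The Method}
Recovery is certified by a vector $\bh$ whose correlation with each target
atom is the phase of that target, and whose other correlations have modulus
below~$1$. Suppose $\bh$ fits the first $k$ targets, and let $\bQ$ project
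onto the orthogonal complement of their atoms. Adding a multiple of
$\bQ\ph_p$ to $\bh$ fits the next target $p$ without disturbing the earlier
ones.

We follow the numbers $\ip{\ph_a}{\bh}$ and $\sqrt{N}\ip{\ph_a}{\bQ\ph_b}$
for unused cells $a,b$, after subtracting the predictable trend when $a=b$.
Until one of them has moved by~$1$, each takes steps of size $O(1/\sqrt{N})$
with mean $O(1/N)$. In $K$ steps each therefore moves by about $\sqrt{K/N}$.
When $K$ is a small multiple of $N/\log N$, it is unlikely that any of them
moves by~$1$.

Running a random process until the first of many estimates fails is a device
familiar from Wormald's differential equation method~\cite{Wormald}. On the
Gram matrix, our recursion is Cholesky elimination with random pivots. The
average effect of one such pivot is central to~\cite{CETW}, and Kyng and
Sachdeva~\cite{KS} analyze a randomized elimination with matrix martingales.
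Our contribution is to apply these ideas, entry by entry, to the certificate.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion} \label{sect:Discussion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The two stages of the earlier proofs have been replaced by one scalar
estimate. There is no change of sampling model, no decoupling, and no matrix
concentration inequality. The conclusion is also stronger, since it covers
any fixed reflection coefficients, for instance $K$ identical targets. We are
not aware of an earlier BP guarantee of this kind for the Alltop pulse at
sparsity of order $N/\log N$.

The method has limits. The coefficients must be chosen independently of the
positions, so we do not obtain recovery of all phase patterns on one support
at once. The proof applies to any $N^2$ vectors in $\C^N$ with
Properties~1--3, whereas \cite{TroppRandom,CD} treat general dictionaries and
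also bound singular values. Finally, we do not reach the threshold
$K\approx N/(2\log N)$ seen in the simulations of~\cite{HS,PRT}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendices
\section{Proof of the Theorems}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We begin with the two classical tools and the properties of the dictionary.

\begin{prop}[\cite{Fuchs,TroppComplex}] \label{prop:Cert}
Let $\bs{s}$ have support $S$, and let the atoms indexed by $S$ be linearly
independent. If some $\bh$ satisfies $\ip{\ph_a}{\bh}=s_a/\abs{s_a}$ for
$a\in S$ and $\abs{\ip{\ph_a}{\bh}}<1$ for $a\notin S$, then BP
recovers~$\bs{s}$.
\end{prop}
\begin{IEEEproof}
If $\bs{\Phi s}'=\bs{\Phi s}$, then
$\norm{\bs{s}}_1=\ip{\bh}{\bs{\Phi s}'}
\leq\sum_a\abs{\ip{\ph_a}{\bh}}\,\abs{s'_a}\leq\norm{\bs{s}'}_1$.
Equality forces $\bs{s}'$ to vanish off $S$, and then $\bs{s}'=\bs{s}$ by
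independence.
\end{IEEEproof}

\begin{prop}[\cite{Azuma,Hoeffding}] \label{prop:Azuma}
Let $\xi_1,\dots,\xi_K$ be real random variables adapted to a filtration
$(\mathcal{F}_k)$, with $\abs{\xi_k}\leq\beta$ and
$\abs{\E(\xi_k\mid\mathcal{F}_{k-1})}\leq\gamma$. Then for $r>0$,
$$\Prob\{\xi_1+\dots+\xi_K\geq K\gamma+r\}\;\leq\;\e^{-r^2/(2K\beta^2)}.$$
\end{prop}
\begin{IEEEproof}
For $\lambda>0$, convexity gives
$\e^{\lambda\xi_k}\leq\cosh\lambda\beta+(\xi_k/\beta)\sinh\lambda\beta$. Hence
$\E(\e^{\lambda\xi_k}\mid\mathcal{F}_{k-1})
\leq(1+\lambda\gamma)\cosh\lambda\beta
\leq\e^{\lambda\gamma+\lambda^2\beta^2/2}$.
Iterate, and apply Markov's inequality with $\lambda=r/(K\beta^2)$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Properties 1--3]
For fixed $t$, the atoms~\eqref{eq:Atoms} are the Fourier basis multiplied by
a unimodular sequence, so they form an orthonormal basis. This gives
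Property~2, and Property~1 for equal delays. For delays $t\neq t'$ the inner
product is $N^{-1}\sum_n\omega^{g(n)}$, where $g$ is quadratic with leading
coefficient $3(t-t')\neq0$ in $\Z_N$. Now
$\abs{\sum_n\omega^{g(n)}}^2=\sum_m\sum_n\omega^{g(n+m)-g(n)}=N$, because for
$m\neq0$ the exponent is a nonconstant linear function of~$n$. This proves
Property~1.

Put $G(u)=\sum_n\omega^{un^3}$. Summing over $j$ shows that $\sum_a\ph_a$
vanishes at $n\neq0$ and equals $\sqrt{N}\,G(1)$ at $n=0$. We have
$G(r^3)=G(1)$ for $r\neq0$, and $G(0)=N\geq\abs{G(1)}$. Since cubing is at
most three-to-one on $\Z_N$,
$$N\abs{G(1)}^2\leq\sum_r\abs{G(r^3)}^2\leq3\sum_u\abs{G(u)}^2
=3N\cdot\#\{(m,n):m^3=n^3\}\leq9N^2,$$
which is Property~3.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Theorem~\ref{thm:Main}}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
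\begin{IEEEproof}
We may assume $N\geq400K$, since otherwise the bound exceeds~$1$. In
particular $\mu\leq1/20$. Write $z_k=v_k/\abs{v_k}$,
$S_k=\{p_1,\dots,p_k\}$, and $q_k=1-k/N$.

\medskip
\emph{Step 1: The recursion.} Start from $\bQ_0=\bs{I}$ and $\bh_0=\bs{0}$.
At time $k$ put $d_p=\ip{\ph_p}{\bQ_k\ph_p}$ for $p\in\Lambda$. With
$p=p_{k+1}$, and provided that the pivot $d_p$ is positive, set
\begin{equation} \label{eq:GS}
\bQ_{k+1}=\bQ_k-\frac{\bQ_k\ph_p\ph_p^*\bQ_k}{d_p},\qquad
\bh_{k+1}=\bh_k+\frac{z_{k+1}-\ip{\ph_p}{\bh_k}}{d_p}\,\bQ_k\ph_p.
\end{equation}
This is the Gram--Schmidt process. By induction, the atoms indexed by $S_k$
are independent, $\bQ_k$ is the orthogonal projection onto their orthogonal
complement, and
\begin{equation} \label{eq:Invariants}
\operatorname{tr}\bQ_k=Nq_k,\qquad \bQ_k\bh_k=\bs{0},\qquad
\ip{\ph_{p_j}}{\bh_k}=z_j\quad(j\leq k).
\end{equation}
For $a,b\in\Lambda$ we follow the scalar processes
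$$X^{ab}_k=\sqrt{N}\,\big(\ip{\ph_a}{\bQ_k\ph_b}-q_k\delta_{ab}\big),\qquad
Y^a_k=\ip{\ph_a}{\bh_k}.$$
By Property~1, $\abs{X_0^{ab}}\leq1$ and $X_0^{aa}=Y_0^a=0$. Call a process
\emph{active} at time $k$ if its indices lie outside $S_k$. Stop at the first
time $\tau\leq K$ at which an active process is at distance at least~$1$ from
its initial value, and put $\tau=\infty$ if there is no such time. At any
time $k<\tau$, distinct cells $a,p\notin S_k$ satisfy
\begin{equation} \label{eq:Good}
\abs{\ip{\ph_a}{\bQ_k\ph_p}}<2\mu,\qquad
\abs{d_p-q_k}<\mu,\qquad
\abs{\ip{\ph_p}{\bh_k}}<1.
\end{equation}
Thus $d_p>1-\frac1{400}-\frac1{20}>\frac{16}{17}$, and the recursion is
defined up to time $\min(\tau,K)$. If $\tau=\infty$, then
\eqref{eq:Invariants} and \eqref{eq:Good} show that
Proposition~\ref{prop:Cert} applies with $\bh=\bh_K$. It remains to bound
$\Prob\{\tau\leq K\}$.

\medskip
\emph{Step 2: One increment.} Condition on $p_1,\dots,p_k$, where
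$k<\min(\tau,K)$. Let $Z$ be an active process, with index set $J=\{a,b\}$ or
$J=\{a\}$. By \eqref{eq:GS}, drawing $p_{k+1}=p$ changes $Z$ by
$\Delta_p=w_p/d_p$, where
$$w_p=\begin{cases}
\mu\,\delta_{ab}\,d_p-\sqrt{N}\,\ip{\ph_a}{\bQ_k\ph_p}\ip{\ph_p}{\bQ_k\ph_b}
   &\text{if } Z=X^{ab},\\[3pt]
\ip{\ph_a}{\bQ_k\ph_p}\,\big(z_{k+1}-\ip{\ph_p}{\bh_k}\big)
   &\text{if } Z=Y^a.
\end{cases}$$
These formulas define $w_p$ for every $p\in\Lambda$, and $w_p=0$ on $S_k$.
Using \eqref{eq:Good}, we have $\abs{w_p}\leq\sqrt{N}$ on $J$, and
$\abs{w_p}\leq4\mu$ on the remaining set $U=\Lambda\setminus(S_k\cup J)$.
(For $X^{aa}$, note that $w_p$ is a difference of two nonnegative terms, each
obeying the bound.) Hence
\begin{equation} \label{eq:Size}
\abs{\Delta_p}\;\leq\;\beta:=\tfrac{17}{4}\,\mu\qquad(p\in U).
\end{equation}
Property~2 and \eqref{eq:Invariants} give $\sum_pd_p=N^2q_k$,
$\sum_p\bQ_k\ph_p\ph_p^*\bQ_k=N\bQ_k$, and
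$\sum_p\bQ_k\ph_p\ph_p^*\bh_k=\bs{0}$. So the numerators can be summed
exactly:
$$\sum_{p\in\Lambda}w_p=\begin{cases}
-NX^{ab}_k &\text{if } Z=X^{ab},\\[3pt]
z_{k+1}\,\ip{\bQ_k\ph_a}{\sum_p\ph_p} &\text{if } Z=Y^a.
\end{cases}$$
Both values have modulus at most $3N$, the first because
$\abs{X_k^{ab}}<2$ and the second by Property~3. The denominators are within
$\mu$ of $q_k$. Summing the identity $q_k\Delta_p=w_p+(q_k-d_p)\Delta_p$ over
$U$ therefore gives
$$q_k\,\Big|\sum_{p\in U}\Delta_p\Big|
\;\leq\;3N+2\sqrt{N}+N^2\mu\beta\;\leq\;8N.$$
Since $q_k(N^2-k)\geq0.8N^2$, we conclude that
\begin{equation} \label{eq:Mean}
\frac{1}{N^2-k}\,\Big|\sum_{p\in U}\Delta_p\Big|\;\leq\;\gamma:=\frac{10}{N}.
\end{equation}

\medskip
\emph{Step 3: Adding the increments.} Fix a process $Z$. Let
$\xi_{k+1}=Z_{k+1}-Z_k$ if $k<\tau$ and $Z$ is still active at time $k+1$,
and let $\xi_{k+1}=0$ otherwise. Given $p_1,\dots,p_k$, the cell $p_{k+1}$ is
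uniform on the $N^2-k$ unused cells. So \eqref{eq:Size} and \eqref{eq:Mean}
say that
$$\abs{\xi_{k+1}}\leq\beta,\qquad
\abs{\E(\xi_{k+1}\mid p_1,\dots,p_k)}\leq\gamma.$$
If $Z$ causes the stop, then it was active at all times up to $\tau$, and
$\abs{\xi_1+\dots+\xi_K}=\abs{Z_\tau-Z_0}\geq1$. As $K\gamma\leq1/40$, some
$u\in\{\pm1,\pm\I\}$ then satisfies
$$\sum_{k=1}^K\operatorname{Re}(u\,\xi_k)\;\geq\;\frac1{\sqrt2}
\;\geq\;K\gamma+0.68.$$
By Proposition~\ref{prop:Azuma} this has probability at most
$$4\exp\Big(-\frac{0.68^2}{2K\beta^2}\Big)
=4\exp\Big(-0.0128\,\frac{N}{K}\Big)\leq4\exp\Big(-\frac{N}{80K}\Big).$$
Because $X^{ba}$ is the conjugate of $X^{ab}$, there are only
$\frac12N^2(N^2+1)+N^2\leq N^4$ processes to consider. A union bound
completes the proof.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Theorem~\ref{thm:HS}}
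%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{IEEEproof}
Generate $\bs{s}$ by drawing its Gaussian values $v_1,\dots,v_K$ first and
their positions independently afterwards. The values are almost surely
nonzero, so Theorem~\ref{thm:Main} applies conditionally on them. With
$c=1/5$, the hypotheses give
$$\frac{N}{80K}\;\geq\;\frac{\log(N/\eps)}{5}\;\geq\;5\vartheta\log N.$$
In particular $K<N/4$. The probability of failure is thus at most
$4N^{4-5\vartheta}\leq(N/4)^{-\vartheta}<K^{-\vartheta}$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Theorem~\ref{thm:Worst}}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{IEEEproof}
Let $S$ be the support of $\bs{s}$. By Property~1, every $\bs{x}$ and $a$
satisfy
\begin{equation} \label{eq:Coherence}
(1+\mu)\abs{x_a}\;\leq\;\mu\norm{\bs{x}}_1+\abs{\ip{\ph_a}{\bs{\Phi x}}}.
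\end{equation}
Take $\bs{x}=\bs{s}^\star-\bs{s}$. The last term is at most $2\eta\sqrt{N}$,
and $\norm{\bs{s}^\star}_1\leq\norm{\bs{s}}_1$ implies
$\norm{\bs{x}}_1\leq2\sum_{a\in S}\abs{x_a}$. Summing \eqref{eq:Coherence}
over $S$ yields $(\sqrt{N}+1-2K)\norm{\bs{x}}_1\leq4K\eta N$. This proves
(b), and with $\eta=0$ it proves (a) for BP.

OMP repeatedly selects the atom most correlated with the residual, and then
projects $\bs{y}$ off all selected atoms. Suppose its selections so far lie
in $S$. The residual is $\bs{\Phi x}$, where the coefficient error $\bs{x}$
is supported in $S$. If $m=\norm{\bs{x}}_\infty>0$, then by
\eqref{eq:Coherence} some atom in $S$ has correlation at least
$(1+\mu-K\mu)m>K\mu m$, while atoms outside $S$ have correlation at most
$K\mu m$. So the next selection lies in $S$. It is new, because the residual
is orthogonal to the earlier ones. Hence $\bs{x}=\bs{0}$ after at most $K$
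steps.
\end{IEEEproof}

\end{document}
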